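# A central limit theorem for projections of ranked data along subgroups

Claude

*Autonomous unpublished manuscript*

**Abstract:** A function on the symmetric group $S_n$ can be projected by summing it over the cosets of a conjugate of a subgroup $N$. This paper describes the typical projection when $N$ is not too large. Suppose that $|N|\to\infty$ and $|N|\le n^{1-\delta}$ for a fixed $\delta>0$. Consider data that are standardized on each parity class and have uniformly integrable squares. We show that most projections of every such data set have an asymptotically standard normal histogram if and only if the non-identity elements of $N$ have $o(n)$ fixed points in total. We also treat a fixed number of permutations, any two of which agree in $o(n)$ places. Apart from their signs, their random two-sided translates are asymptotically independent when tested against products of bounded functions. Both results come from one dimension-free inequality with polynomial bounds.

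*AMS subject classifications:* 60F05, 60B15, 62K10, 11B30.

*Keywords and phrases:* central limit theorem, discrete Radon transform, Gowers norm, projection pursuit, ranking.

## 1. Introduction

Projection pursuit searches many views of a data set for a few that deserve attention (Friedman and Tukey [11], Huber [15]). A view can be called unusual only when the usual view is known. For Euclidean data, Diaconis and Freedman [7] showed that the usual view is Gaussian, provided the data vectors are nearly orthogonal and of nearly equal length.

Diaconis and Salzman [9] carried this program to finite sets. There a projection is the list of sums of the data over the blocks of a partition. For block designs they computed the mean and variance of a random block sum. They then asked for a central limit theorem, and pointed to work of Stein on designs built from subgroups. Some further structure is needed: Chen [5] shows by example that the block design property does not give normality. Moreover, the projections proposed in [9] for rankings, the cosets of the conjugates of a subgroup, do not in general form block designs.

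The aim here is to prove the central limit theorem for rankings. Let $N$ be a subgroup of $S_n$ of order $c$, where $c\to\infty$ and $c\le n^{1-\delta}$. Suppose its non-identity elements have $o(n)$ fixed points in total. Then most projections are normal, with the variance of a random sample. The only hypotheses on the data are standardization on each parity class and uniform integrability of the squares. Nothing is assumed about how the values are arranged within a parity class. This holds although a block is very far from a random sample: when $c$ is prime, two of its members determine the rest. The condition on fixed points is necessary, and the conclusion fails if $c$ is of order $n$.

The paper is organized as follows. Section 2 has definitions, examples and the known results that are used. Section 3 proves the basic inequality. Section 4 proves the central limit theorem. Section 5 treats blocks of bounded size and, more generally, any fixed number of permutations that rarely agree.

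There are several related lines of work. Hoeffding's theorem [14] treats linear functions of one random permutation, while the functions here are arbitrary. Following Gowers [13], independence for special patterns such as $(x,xg,xg^2)$ in non-abelian groups was proved by Tao [20], Peluse [17] and Bhangale, Harsha and Roy [2]. The closest result to Section 3 is that of Bhangale, Khot, Liu and Minzer [3]. They bound correlations by noise stability for product distributions without abelian embeddings. Their setting is much more general, but their bounds are iterated exponentials, and Section 4 needs polynomial ones. Our use of random restrictions follows theirs. The Cauchy–Schwarz arguments go back to Gowers [12]. Lowering the degree of a uniformity norm by means of dual functions is due to Peluse and Prendiville [18, 19]. Tao [20] used affine subgroups to study four-term patterns. The moment calculation in Section 4 is in the spirit of de Jong [6].

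## 2. Projections along subgroups

This section sets up notation. Expectations and norms refer to uniform distributions. The alternating group is written $\mathrm{Alt}$, and $\mathrm{fix}(\sigma)$ is the number of fixed points of $\sigma$.

Let $N\le S_n$ have order $c$, and let $f:S_n\to\mathbb R$. For fixed $y$, the sets $xNy$ are the cosets of $y^{-1}Ny$. The *projection of $f$ in direction $y$* is the list of sums of $f$ over these blocks. Put
$$
W(x,y)=\frac1{\sqrt c}\sum_{h\in N}f(xhy),\qquad H_y(t)=\mathbf P_x\{W(x,y)\le t\}. \tag{1}
$$
Thus $H_y$ is the empirical distribution function of the scaled projection.

Call $f$ *standardized* if it has mean 0 and variance 1 on the even permutations and also on the odd ones. Some allowance for parity is needed, since the sign is constant on blocks when $N\le \mathrm{Alt}(n)$.

**Example 2.1.** Seat $n$ candidates at $n/c$ round tables, and let $N$ rotate all tables simultaneously. A direction is a seating plan. No non-identity element of $N$ has a fixed point.

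**Example 2.2.** In Example 2.1, let $f(\pi)=\varphi(\pi(1))$ be standardized. A block sum is the sum of a sample without replacement, so $\mathbf EW^2=(n-c)/(n-1)$. A standard normal limit therefore requires $c=o(n)$.

**Example 2.3.** Data $g$ on $S_n/H$ lift to $f(\pi)=g(\pi^{-1}H)$. Block sums of $f$ are sums of $g$ over orbits of $y^{-1}Ny$, counted with multiplicity. If $H$ contains an odd permutation, $f$ has the same distribution on both parity classes. This covers perfect matchings, and so phylogenetic trees through the coding of Diaconis and Holmes [8].

### 2.1. Some known results

The first tool is a form of the character bounds of Larsen and Shalev [16], as sharpened by Teyssier and Thévenin [22].

**Lemma 2.4.** *Consider a unitary representation of $S_n$ with no trivial or sign constituent. The average over the conjugacy class of $\sigma$ has norm at most $C(\mathrm{fix}(\sigma)+1)/n$, with $C$ absolute.*

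*Proof.* Put $u=\max(\mathrm{fix}(\sigma),1)$. Theorem 1.6 and Example 1.4(c) of [22] give, for every irreducible character,
$$
|\chi(\sigma)|/\chi(1)\le \chi(1)^{-(\log(n/u)-C)/(2\log n)}.
$$
We may assume $n\ge9$ and $\log(n/u)\ge C$. The claim follows if $\chi(1)\ge n(n-3)/2$. The only other non-linear characters are $\mathrm{fix}-1$ and its product with the sign. $\square$

In particular, if $f$ has mean zero on each parity class, then
$$
|\mathbf E f(xy)f(x\sigma y)|\le C\,\frac{\mathrm{fix}(\sigma)+1}{n}\,\|f\|_2^2. \tag{2}
$$

Four further facts will be used.

**(F1)** (Bourgain [4].) Let $X=\sum_TX_T$ be the Hoeffding decomposition of a function of independent variables. Let $\mathcal T$ be any family of sets of size at most $D$, and let $2\le p<\infty$. Then both $\sum_{T\in\mathcal T}X_T$ and $(\sum_{T\in\mathcal T}X_T^2)^{1/2}$ have $L^p$ norm at most $C_{p,D}\|X\|_p$.

**(F2)** (Repeated Cauchy–Schwarz; see Finner [10].) Let each of $a_1,\dots,a_t$ depend on some of a list of variables. Then $\int\prod|a_r|\le\prod\|a_r\|_2$, where each norm is taken over the variables of $a_r$. This holds for probability measures if each variable occurs in exactly two factors. It holds for counting measures if each occurs in at least two.

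**(F3)** (Gowers [13]; Babai, Nikolov and Pyber [1].) Let $\varphi,\psi$ be functions on $\mathrm{Alt}(q)^j$, with $q\ge6$, $j\ge1$ and $\mathbf E\varphi=0$. Then
$$
\mathbf E_{u,u'}\big|\mathbf E_v\varphi(vu)\psi(vu')\big|^2\le\|\varphi\|_2^2\|\psi\|_2^2/(q-1).
$$

**(F4)** (Balog–Szemerédi–Gowers and Plünnecke; see [21].) Let $A$ be a finite subset of an abelian group. Its *energy* is the number of solutions of $a_1+a_2=a_3+a_4$ in $A$. If the energy is at least $\eta|A|^3$, then some $A'\subset A$ has $|A'|\ge(\eta/2)^C|A|$ and $|A'+A'+A'+A'|\le(2/\eta)^C|A'|$.

## 3. An inequality for products

This section proves the inequality on which the limit theorems rest. Let $G=S_q$. For a subgroup $H$ of a finite group, put $P_HF(z)=\mathbf E_{h\in H}F(zh)$. For $H\le G$ and $I\subset\{1,\dots,K\}$, regard $H^I$ as a subgroup of $G^K$.

Let $P_j$ average over $\mathrm{Alt}(q)$ in coordinate $j$. For $F$ on $G^K$, define
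$$
F_T=\prod_{j\in T}(1-P_j)\prod_{j\notin T}P_j\,F,\qquad S_\varepsilon(F)=\sum_T\varepsilon^{|T|}\|F_T\|_2^2 .
$$
For $\varepsilon\le1$, this noise stability equals $\mathbf E\|P_{\mathrm{Alt}(q)^I}F\|_2^2$, where $I$ omits each index independently with probability $\varepsilon$.

**Theorem 3.1.** *Let $m\ge2$ and $s\ge1$, and suppose $6^{ms}$ divides $q$. Let $x_1,\dots,x_m,y,y_2,\dots,y_m$ be independent and uniform in $G^K$. For $2\le i\le m$, let $\Phi_i$ be a function of these variables, with $|\Phi_i|\le1$, that depends on $(x_i,y)$ only through $x_iy$. Then for every $F:(G^K)^m\to[-1,1]$,*
$$
\Big|\mathbf E\,F(x_1y,x_2y_2,\dots,x_my_m)\prod_{i=2}^m\Phi_i\Big|\le C\,S_\varepsilon(F)^\gamma,\qquad \varepsilon=C(5/6)^s. \tag{3}
$$
*Here $S_\varepsilon$ is computed in the first argument of $F$ and averaged over the others. The constants $C$ and $\gamma>0$ depend only on $m$.*

In this section $C$, $\gamma\in(0,1]$ and $\varepsilon=C(5/6)^s$ may change from line to line. The bound (3) is trivial when $\varepsilon\ge1$, so $s$ may be assumed large.

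### 3.1. Restrictions and box norms

Call a random set $I$ *$\eta$-thinned* if it omits indices independently, each with probability at most $\eta$. Let $F|_I$ be $F$ with the coordinates outside $I$ frozen at uniform values. From the definition,
$$
\mathbf E\,S_\varepsilon(F|_I)\le S_{\varepsilon+\eta}(F). \tag{4}
$$
By Jensen's inequality, a bound of the form $CS_\varepsilon(F|_I)^\gamma$ therefore averages to a bound of the same form for $F$, provided $\eta\le C(5/6)^s$.

Put $\Delta_hF(z)=F(z)\overline{F(zh)}$. For subgroups $H_1,\dots,H_r$ that commute with one another elementwise, let
$$
\square(F;H_1,\dots,H_r)=\mathbf E\,\Delta_{h_1}\cdots\Delta_{h_r}F(z)=\mathbf E\|P_{H_r}\Delta_{h_1}\cdots\Delta_{h_{r-1}}F\|_2^2, \tag{5}
$$
with $h_i$ uniform in $H_i$. This is symmetric in the $H_i$. It does not decrease when some $H_i$ is replaced by a subgroup. If $|b_i|\le1$ and $b_i$ does not depend on $h_i$, then $r$ applications of Cauchy–Schwarz give
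$$
\Big|\mathbf E\,F(zh_1\cdots h_r)\prod_ib_i(z,h_1,\dots,h_r)\Big|^{2^r}\le\square(F;H_1,\dots,H_r). \tag{6}
$$

Operator inequalities will be multiplied over coordinates as follows. Suppose $T_j$ and the projection $\Pi_j$ act in coordinate $j$, and $0\le T_j\le\Pi_j+\eta_j(1-\Pi_j)$. Then
$$
\prod_jT_j\le\mathbf E\prod_{j\in I}\Pi_j, \tag{7}
$$
where $I$ omits $j$ with probability $\eta_j$, independently in $j$.

**Lemma 3.2.** *Let $V$ be a finite vector space over $\mathbb F_p$, and let $F$ be a function on $V^K$. Independently for each $j$, choose subspaces $U_j,U_j'$ of $V$ of dimensions $d_j,d_j'$, uniformly subject to $U_j\cap U_j'=0$. Then*
$$
\mathbf E\,\square\Big(F;\prod U_j,\prod U_j'\Big)\le\mathbf E\,\square(F;V^I,V^I),
$$
*where $I$ omits indices independently, $j$ with probability at most $p^{-d_j}+p^{-d_j'}$.*

*Proof.* Given $U_j$, choose a basis of $U_j'$ one vector at a time. Each vector is uniform outside a subspace, so it lies in a given hyperplane with probability at most $1/p$. A non-trivial character is thus trivial on $U_j'$ with probability at most $p^{-d_j'}$. This says that
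$$
\mathbf E(P_{U_j'}\mid U_j)\le P_V+p^{-d_j'}(1-P_V).
$$
By (5) and (7), $\prod U_j'$ may be replaced by $V^{I'}$, with $I'$ independent of the $U_j$. Likewise $\prod U_j$ may be replaced by $V^{I''}$. Take $I=I'\cap I''$. $\square$

### 3.2. A four-term estimate in an affine group

The next lemma is the heart of the proof. It plays a group of exponent 2 against a group of exponent 3.

Let $d=2s$ and $V=\mathbb F_3^d$. Let $B\le GL(V)$ consist of the diagonal matrices with entries $\pm1$. Let $L$ be the direct product of the affine group of $V$ with $B$. Write its elements as $(v,\xi,\beta)$, with translation part $v$ and linear part $\xi$.

Choose $v,w\in V^K$, $g,g'\in GL(V)^K$ and $\beta,a,b\in B^K$ independently and uniformly. Put $(\beta_1,\dots,\beta_4)=(\beta,\beta a,\beta b,\beta ab)$. This is a uniform quadruple with product 1, so the form
$$
Q(F_1,\dots,F_4)=\mathbf E\prod_{i=1}^4F_i(v+g\beta_iw,\ g\beta_ig',\ \beta_i)
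$$
on complex functions on $L^K$ is symmetric. Let $\hat F(\lambda;\xi,\beta)$ be the Fourier coefficient in $v$. Let $|\lambda|$ count the non-zero components of $\lambda\in V^K$. Put
$$
S'_\varepsilon(F)=\mathbf E_{\xi,\beta}\sum_\lambda\varepsilon^{|\lambda|}|\hat F(\lambda;\xi,\beta)|^2=\mathbf E\|P_{V^I}F\|_2^2,
$$
where $I$ omits each index with probability $\varepsilon$. This also satisfies (4).

**Lemma 3.3.** *If all $|F_i|\le1$, then $|Q(F_1,\dots,F_4)|\le CS'_\varepsilon(F_1)^\gamma$, with absolute constants.*

*Proof.* *Step 1.* We show that for each $i$,
$$
|Q|^4\le\mathbf E\,\square(F_i;V^I,V^I), \tag{8}
$$
with $I$ a $2(5/6)^d$-thinned set. By symmetry take $i=1$.

Let $U\subset V^K$ be the subspace on which $a=-1$ and $b=1$. Let $U'$ be the subspace on which $a=1$ and $b=-1$. For uniform $u\in U$ and $u'\in U'$, add $(u+u')/2$ to $w$ and $g\beta(u+u')/2$ to $v$. The four translation parts change by
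$$
g\beta(u+u'),\qquad g\beta u',\qquad g\beta u,\qquad 0 .
$$
Hence (6) gives $|Q|^4\le\mathbf E\,\square(F_1(\cdot,g\beta g',\beta);gU,gU')$.

Given $g\beta g',\beta,a,b$, the element $g$ is uniform, so Lemma 3.2 applies. In each coordinate, the dimensions of $U$ and $U'$ are binomial $(d,1/4)$. Thus $\mathbf E3^{-\dim}=(5/6)^d$, which proves (8).

*Step 2.* Call $F$ a *wave* if $F=\varphi(\xi,\beta)\,\omega^{\lambda(\xi,\beta)\cdot v}$, where $|\varphi|\le1$ and $\omega$ is a primitive cube root of unity. We prove the lemma when $F_2,F_3,F_4$ are waves, with frequencies $\lambda_2,\lambda_3,\lambda_4$.

Expand $F_1$ in frequencies $\lambda_1$ and average over $v,w$. Only terms satisfying
$$
\sum_i\nu_i=0,\qquad\sum_i\beta_i\nu_i=0,\qquad\text{where }\nu_i=g^T\lambda_i, \tag{9}
$$
survive. Let $\tau=|Q|>0$. With probability at least $\tau/2$, (9) holds for a $\lambda_1$ with $|\hat F_1(\lambda_1)|\ge\tau/2$. Each $(\xi,\beta)$ has at most $4/\tau^2$ such frequencies. So there is a partially defined function $\lambda_1(\xi,\beta)$, taking only such values, for which (9) holds with probability at least $\tau^3/8$.

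Let $\mathrm{wt}(\nu)$ be the number of non-zero entries of $\nu\in\mathbb F_3^{dK}$. We claim that for every $\ell$,
$$
\mathbf P\{(9)\text{ holds and }\mathrm{wt}(\nu_1)\ge\ell\}\le2\cdot2^{-\ell/C}. \tag{10}
$$
Fix $g,g'$, and suppose the conditional probability is $p>0$. Now $\nu_i$ is a function of $\beta_i$. Write $n_0=|B|^K$, and consider the sets
$$
\Gamma_i=\{(\beta,\nu_i(\beta),\beta\nu_i(\beta))\}\subset B^K\times V^K\times V^K .
$$
In $\Gamma_1$ keep only points with $\mathrm{wt}(\nu_1)\ge\ell$. There are $pn_0^3$ quadruples in $\Gamma_1\times\dots\times\Gamma_4$ with sum zero. By Fourier inversion and Hölder's inequality, this number is at most the geometric mean of the four energies. Each energy is at most $n_0^3$, so $\Gamma_1$ has energy at least $p^4n_0^3$.

By (F4), some $\Gamma\subset\Gamma_1$ satisfies
$$
|\Gamma|\ge n_0/R,\qquad|\Gamma+\Gamma+\Gamma+\Gamma|\le R|\Gamma|,\qquad R=(2/p)^C.
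$$
Adding $(\beta,\nu,\nu')$ to itself three times gives $(\beta,0,0)$. So if the pair $(\nu,\nu')$ takes $r$ values on $\Gamma$, the fourfold sumset has at least $r|\Gamma|$ elements. Hence $r\le R$.

The equation $\beta\nu=\nu'$ fixes at least $\ell$ entries of $\beta$. Thus $|\Gamma|\le R2^{-\ell}n_0$, and so $2^\ell\le R^2$. This proves (10).

Choose $\ell$ with $2^\ell=(32/\tau^3)^C$. Then $\lambda_1$ is defined and $\mathrm{wt}(g^T\lambda_1)<\ell$ with probability at least $\tau^3/16$. The matrix $g$ is independent of the argument $(g\beta g',\beta)$ of $\lambda_1$. Also $\mathbf E_g2^{-\mathrm{wt}(g^T\lambda)}\le(2/3)^{d|\lambda|}$. Markov's inequality now gives
$$
\tau^3/16\le2^\ell\cdot4\tau^{-2}\,S'_{(2/3)^d}(F_1),
$$
which is a bound of the required form.

*Step 3.* Let $i\in\{2,3,4\}$. Assume the lemma when $F_i,\dots,F_4$ are waves. We remove this assumption on $F_i$.

Write $Q=\mathbf E(F_i\mathcal D)$, where $\mathcal D$ is the conditional expectation of the other three factors given the $i$th point. Then $|\mathcal D|\le1$ and $|Q|\le\|\mathcal D\|_2$. Moreover $\|\mathcal D\|_2^2$ is the value of $Q$ with $\overline{\mathcal D}$ in place $i$. By (8),
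$$
|Q|^8\le\mathbf E\,\square(\mathcal D;V^I,V^I).
$$
On each coset of $V^I$ the box norm is $\sum|\hat{\mathcal D}|^4\le\max|\hat{\mathcal D}|^2$. Let $F^I$ be, on each coset, the complex conjugate of a largest term of this Fourier expansion. Then
$$
|Q|^8\le\mathbf E_I\,Q(F_1,\dots,F^I,\dots,F_4).
$$
Freeze all variables in the coordinates outside $I$. Then $F^I$ becomes a wave, waves remain waves, and $F_1$ becomes $F_1|_I$. The assumed case and (4) complete the step. Applying it for $i=2,3,4$ proves the lemma. $\square$

### 3.3. Lowering the degree

Let $A_1,\dots,A_r$ be copies of $\mathbb Z_2^s$ whose direct product acts freely on the $q$ letters. For $F:G^K\to[-1,1]$, put
$$
u_r(F)=\mathbf E_{y\in G^K}\,\square(F;y^{-1}A_1^Ky,\dots,y^{-1}A_r^Ky).
$$
All free actions of a given group on $q$ letters are conjugate, so the choice of action does not matter.

**Lemma 3.4.** *If $6^{rs}$ divides $q$, then $u_r(F)\le CS_\varepsilon(F)^\gamma$, with constants depending only on $r$.*

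*Proof.* If $A\le G$ acts freely, Lemma 2.4 gives
$$
\mathbf E_yP_{y^{-1}Ay}\le P_{\mathrm{Alt}(q)}+(|A|^{-1}+C/q)(1-P_{\mathrm{Alt}(q)}). \tag{11}
$$
With (7), this settles $r=1$.

Let $r=2$, and identify $A_1\times A_2$ with $B$. Every automorphism of $B$ is induced by conjugation in $G$. So Lemma 3.2, applied on cosets of $y^{-1}B^Ky$, gives $u_2(F)\le\mathbf E\,u^*(F|_I)$. Here $I$ is $2^{1-s}$-thinned and
$$
u^*(F)=\mathbf E\prod_{i=1}^4F(x\beta_iy).
$$

Identify the letters with $V\times B\times\{1,\dots,q/6^d\}$. The group $L$ acts on the first two factors. The elements $(0,\beta,\beta)$ give a free action of $B$, and we use this one to compute $u^*$. Replacing $x$ by $x\,(v,g,1)$ and $y$ by $(w,g',1)\,y$ shows that
$$
u^*(F)=\mathbf E_{x,y}Q(F_{x,y},F_{x,y},F_{x,y},F_{x,y}),
$$
where $F_{x,y}(z)=F(xzy)$ for $z\in L^K$. The translations $V$ act freely. So (11) gives $\mathbf ES'_\varepsilon(F_{x,y})\le S_{\varepsilon'}(F)$, with $\varepsilon'=\varepsilon+3^{-d}+C/q$. Lemma 3.3 and (4) settle $r=2$.

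Now let $r>2$. Identify the letters with $A_1\times\dots\times A_{r-2}\times\Omega$, where $A_{r-1}\times A_r$ acts freely on $\Omega$. Note that $6^{2s}$ divides $|\Omega|$. The group $G'=\mathrm{Sym}(\Omega)$ commutes with $A_1,\dots,A_{r-2}$. Choose $z,y\in G^K$ and $h_i\in y^{-1}A_i^Ky$ uniformly, and define
$$
F'(\sigma)=(\Delta_{h_1}\cdots\Delta_{h_{r-2}}F)(zy^{-1}\sigma y),\qquad\sigma\in G'^K.
$$
Replacing $y$ by $y'y$, with $y'$ uniform in $G'^K$, shows that $u_r(F)=\mathbf Eu_2(F')$. This is at most $C(\mathbf ES_\varepsilon(F'))^\gamma$.

Since $A_{r-1}\le\mathrm{Alt}(\Omega)$, we have $S_\varepsilon(F')\le\mathbf E_I\|P_{A_{r-1}^I}F'\|_2^2$. By (5), the average of the right side is a box norm of $F$ with $r-1$ subgroups. Shrinking each subgroup to the coordinates in $I$ gives
$$
u_r(F)\le C\big(\mathbf E\,u_{r-1}(F|_I)\big)^\gamma .
$$
Induction and (4) finish the proof. $\square$

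*Proof of Theorem 3.1.* Take groups $A_2,\dots,A_m$ as above, and uniform $a_i\in A_i^K$. Replace $y$ by $a_2\cdots a_my$, and $x_i$ by $x_ia_i$ for $i\ge2$. The $a_i$ commute and $a_i^2=1$, so $\Phi_i$ does not depend on $a_i$.

By (6), the $2^{m-1}$th power of the left side of (3) is at most $\mathbf E\,\square(F;H_2,\dots,H_m)$. Here $H_i$ is the copy of $A_i^K$ in which $a$ acts as $y^{-1}ay$ on the first argument and as $y_i^{-1}ay_i$ on the $i$th.

Only $H_i$ depends on $y_i$. Averaging $P_{H_i}$ over $y_i$ gives, in each coordinate, the operator
$$
T=\Pi\otimes\mathcal C+2^{-s}\,1\otimes(1-\mathcal C).
$$
Here $\Pi=P_{y^{-1}A_iy}$, and $\mathcal C$ averages over fixed-point-free involutions. As an average of projections, $T$ satisfies $0\le T\le1$. It commutes with $\Pi$, so $T\le\Pi+2^{1-s}(1-\Pi)$.

By (5) and (7), $H_i$ may be replaced by $y^{-1}A_i^{I_i}y$, acting on the first argument alone. Do this for each $i$, and shrink to $I=\bigcap I_i$. The result is $\mathbf Eu_{m-1}(F|_I)$, with the other arguments of $F$ frozen. Lemma 3.4 and (4) give (3). $\square$

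## 4. Most projections are normal

The theorem of this section characterizes, for orders up to $n^{1-\delta}$, the subgroups along which a central limit theorem holds with the variance of a random sample. Let $\mathcal N$ be the standard normal distribution function. Recall $H_y$ from (1).

**Theorem 4.1.** *Fix $\delta>0$. Let $N=N_n\le S_n$ have order $c$, with $c\to\infty$ and $c\le n^{1-\delta}$. The following are equivalent.*

(a) $\displaystyle\sum_{h\in N,\ h\ne1}\mathrm{fix}(h)=o(n)$.

(b) *For every sequence of standardized functions $f_n$ with $f_n^2$ uniformly integrable, and for a uniformly chosen direction $y$,*
$$
\sup_t|H_y(t)-\mathcal N(t)|\to0\quad\text{in probability.}
$$

*Proof that (a) implies (b).* *Step 1. Reductions.* By (2) and (a), $\mathbf EW^2\le C\|f\|_2^2$ whenever $f$ has mean zero on each parity class. By truncating and standardizing again, we may therefore assume that the $f_n$ are uniformly bounded.

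Let $x^{(1)},x^{(2)},y$ be independent. It suffices to show that $W(x^{(1)},y)$ and $W(x^{(2)},y)$ tend to independent standard normals. Then $\mathbf EH_y(t)\to\mathcal N(t)$ and $\mathbf EH_y(t)^2\to\mathcal N(t)^2$, and (b) follows.

Fix $\alpha_1,\alpha_2$ with $\alpha_1^2+\alpha_2^2=1$. For an index $i=(h,\sigma)\in N\times\{1,2\}$, put $X_i=\alpha_\sigma f(x^{(\sigma)}hy)$. We must show that $c^{-1/2}\sum_iX_i$ is asymptotically standard normal.

Fix an even $M$. We will alter this sum by $o(1)$ in $L^2$ so that its first $M$ moments converge to normal moments. Every subsequential limit of the original sum then has normal moments of all orders below $M$. Since $M$ is arbitrary, this suffices.

*Step 2. Independent variables.* Let $k$ be the number of orbits of $N$ of size $c$. By (a), $ck=n-o(n)$. Identify the union of these orbits with $N\times\{1,\dots,k\}$.

Take the largest $s$ with $q=6^{Ms}\le\sqrt k$. Since $k\ge n^\delta/2$ for large $n$, the parameter in Theorem 3.1 satisfies
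$$
\varepsilon\le n^{-\kappa},\qquad\kappa=\kappa(\delta,M)>0, \tag{12}
$$
for all $m\le M$ and large $n$.

Choose $\ell=\lfloor k/q\rfloor$ disjoint subsets $J_1,\dots,J_\ell$ of $\{1,\dots,k\}$, each of size $q$. Call $\rho=\{g\}\times J_j$ a *row* in *layer* $j$. The group $N$ permutes the rows of each layer freely.

Multiply $x^{(\sigma)}$ on the right, and $y$ on the left, by independent uniform permutations $x^{(\sigma)}_\rho$ and $y_\rho$ of each row. They may be taken from $S_q$ or from $\mathrm{Alt}(q)$. Neither choice changes the joint law. Given the original permutations, $X_i$ is a function of the independent uniform variables
$$
x^{(\sigma)}_{h\rho}\,y_\rho,\qquad\rho\text{ a row}. \tag{13}
$$
Regard the $x^{(\sigma)}_\rho$ and $y_\rho$ as vertices, and the products (13) as the edges of index $i$. The edges of one index form a matching. Different indices share no edge. Each edge lies within one layer.

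Let $P_\rho$ denote averaging over $y\mapsto uy$, with $u\in\mathrm{Alt}(\rho)$. For a set $T$ of rows, put
$$
X_{i,T}=\prod_{\rho\in T}(1-P_\rho)\prod_{\rho\notin T}P_\rho\,X_i .
$$
This is again a function of the variables (13). If the vertex variables are taken from $\mathrm{Alt}(q)$, the $X_{i,T}$ form the Hoeffding decomposition of $X_i$. Then $X_{i,T}$ depends only on the edges of $i$ at the rows of $T$, and has mean zero in each.

Let $D$ be a constant, to be chosen in Step 4. Write $X_i=X_i^0+X_i^{\rm low}+X_i^{\rm high}$, where:

- $X_i^{\rm high}$ collects the sets with $|T|>D$;
- $X_i^{\rm low}$ collects the sets with $1\le|T|\le D$ and at most one row in each layer;
- $X_i^0$ collects the rest.

By (F1), all three parts are bounded in every $L^p$, $p<\infty$.

*Step 3. The part that is discarded.* We show that
$$
\max_i\|X_i^0\|_2\to0,\qquad\Big\|c^{-1/2}\sum_iX_i^0\Big\|_2\to0. \tag{14}
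$$
The two values of $\sigma$ can be treated separately, so index the variables by $h$.

First take $T=\emptyset$. Let $u$ be uniform in $\prod_\rho\mathrm{Alt}(\rho)$. By (2),
$$
|\mathbf EX_{h,\emptyset}X_{h',\emptyset}|\le C\,\big(\mathbf E\,\mathrm{fix}(h^{-1}h'u)+1\big)/n .
$$
For $h=h'$ this is $o(1)$, because the rows cover $n-o(n)$ letters and $q\to\infty$. For $h\ne h'$ we have $\mathrm{fix}(h^{-1}h'u)=\mathrm{fix}(h^{-1}h')$. So (a) and $c=o(n)$ give (14) for these terms.

Next take the non-empty discarded sets. By symmetry, $\|X_{h,T}\|_2$ depends only on $|T|$. Among sets of a given size at most $D$, a fraction at most $D^2/\ell$ have two rows in one layer. Their total squared norm is thus $O(1/\ell)$.

Further, $X_{h,T}$ and $X_{h',T'}$ are orthogonal unless they involve the same vertices. This requires $T=T'$ and $hT=h'T$, which leaves at most $D$ choices of $h'$ given $h,T$. Since $\ell\to\infty$, (14) follows.

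Put $Z_i=c^{-1/2}(X_i-X_i^0)$, and let $e_t$ be the $t$th elementary symmetric function of the $Z_i$. Steps 4 and 5 prove that
$$
\mathbf Ee_t\to0\qquad(1\le t\le M). \tag{15}
$$
For $t=1$ the expectation is zero, so let $t\ge2$.

*Step 4. Products with a factor of high order.* Fix distinct indices $i_r=(h_r,\sigma_r)$, $1\le r\le t$. Let $\varphi_1=X_{i_1}^{\rm high}$, and let each other $\varphi_r$ be the high or low part of $X_{i_r}$. We show that $\mathbf E\prod\varphi_r=O(n^{-t})$ for a suitable $D$, uniformly in the indices.

Join rows $\rho,\rho'$ if $h_r\rho=h_{r'}\rho'$ for some $r\ne r'$ with $\sigma_r=\sigma_{r'}$. This graph has no loops, and its degrees are less than $M^2$. So the rows split into at most $M^2$ independent sets $\mathcal R_1,\mathcal R_2,\dots$.

Write $D=M^2D'$. Let $L_j$ retain the components with at most $D'$ rows in $\mathcal R_j$. The product of all the $L_j$ annihilates $\varphi_1$, so
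$$
\varphi_1=\sum_jL_1\cdots L_{j-1}(1-L_j)\varphi_1 .
$$
By (F1) each summand is bounded in every $L^p$. Replace $\varphi_1$ by the $j$th summand.

Take the vertex variables from $S_q$. In the notation of Theorem 3.1, with $\rho$ running over $\mathcal R_j$, set
$$
y=(y_\rho),\qquad x_r=(x^{(\sigma_r)}_{h_r\rho}),\qquad y_r=(y_{h_1^{-1}h_r\rho})\quad(r\ge2).
$$
If $\sigma_r\ne\sigma_1$, let $y_r$ instead be a new independent variable. These variables are distinct, by the choice of $\mathcal R_j$. Freeze all others.

By (13), $\varphi_1$ is a function of $x_1y,x_2y_2,\dots,x_ty_t$. Each other $\varphi_r$ depends on $(x_r,y)$ only through $x_ry$. Also $\mathbf ES_\varepsilon(\varphi_1)\le\varepsilon^{D'}\|\varphi_1\|_2^2$.

Truncate each $\varphi_r$ at height $n$. This changes it by $O(n^{-b})$ in $L^p$, for every $b$ and $p$. Theorem 3.1 and (12) give
$$
\Big|\mathbf E\prod_r\varphi_r\Big|=O\big(n^t(n^{-\kappa D'}+n^{-b})^\gamma+n^{-b}\big).
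$$
The exponents $\kappa$ and $\gamma$ do not depend on $D'$. So this is $O(n^{-t})$ once $D'$ is large in terms of $\delta$ and $M$. There are $O(c^t)$ such products, each with weight $c^{-t/2}$. They contribute $o(1)$ to (15).

*Step 5. Products of factors of low order.* Now take the vertex variables from $\mathrm{Alt}(q)$. It remains to bound
$$
c^{-t/2}\sum\mathbf E\prod_{r=1}^tX_{i_r,T_r},
$$
summed over distinct indices and over sets $T_r$ of the low kind.

The edges of the $t$ factors form a simple graph. If some vertex has degree one, the expectation vanishes. So all degrees may be assumed to be at least two. Order each $T_r$, and let the *shape* of a term record which endpoints coincide. There are boundedly many shapes. Call a vertex of degree at least three a *branch vertex*.

*Case 1: some edge joins two branch vertices.* Suppose it belongs to factor 1. Put $U_i^2=\sum_{|T|\le D}X_{i,T}^2$. Let $a_r$ be the following function of the vertex labels of factor $r$. It equals $c^{-1/2}|X_{i,T}|$ if the labels describe the edges of index $i$ at a low set $T$, and zero otherwise. In counting measure,
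$$
\|a_r\|_2^2\le D!\,c^{-1}\sum_iU_i^2 .
$$

Fix the labels of the two branch vertices, and sum over the other labels by (F2). The two fixed labels determine the index of factor 1. So that factor contributes at most $(D!/c)^{1/2}\max_iU_i$. Each of the two labels still occurs in two other factors, so (F2) applies again. The sum of absolute values for this shape is therefore at most
$$
Cc^{-1/2}\max_iU_i\,\Big(c^{-1}\sum_iU_i^2\Big)^{(t-1)/2}.
$$
By (F1), the $U_i$ are bounded in every $L^p$, and so $\|\max U_i\|_4\le Cc^{1/4}$. The expectation is $O(c^{-1/4})$.

*Case 2: every edge has an endpoint of degree two.* Work conditionally on the original permutations, and let $b_{i,T}$ be the conditional $L^2$ norm of $X_{i,T}$. Freezing the branch variables leaves the edge variables of any one factor independent and uniform. So it does not change that factor's norm.

Choose a vertex of degree two, say shared by factors 1 and 2. Let $\Psi$ be the product of these two factors, averaged over all vertices of degree two that they share. Apply (F2) given the branch variables, and then average over them. This gives
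$$
\Big|\mathbf E\prod_rX_{i_r,T_r}\Big|\le\|\Psi\|_2\prod_{r\ge3}b_{i_r,T_r}.
$$

Each factor has at most one edge in each layer. Consider the layers containing an averaged vertex. After inverting some coordinates, the edge variables of the two factors in these layers are $vu$ and $vu'$. Here $v$ is averaged and $u,u'$ are independent and uniform. In the other layers, the edge variables of the two factors are all independent. By (F3),
$$
\|\Psi\|_2\le(q-1)^{-1/2}\,b_{i_1,T_1}b_{i_2,T_2}.
$$
Now sum over labels by (F2), with $c^{-1/2}b_{i,T}$ in place of $a_r$. Since $\sum_Tb_{i,T}^2\le\|f\|_\infty^2$, the total is $O(q^{-1/2})$. This proves (15).

*Step 6. Moments.* Let $p_j=\sum_iZ_i^j$. For $j\ge2$ and every $p$, we have $\|p_j\|_p=O(c^{1-j/2})$. Apply (2) to $f^2-1$ and use (14). This shows that $p_2\to1$ in probability, and hence in every $L^p$.

By Newton's identities, $t!\,e_t$ is a monic polynomial of degree $t$ in $p_1$, with coefficients that are polynomials in $p_2,\dots,p_t$. It reduces to the Hermite polynomial $\mathrm{He}_t(p_1)$ when $p_2=1$ and $p_3=\dots=p_t=0$.

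Taking $t=M$ in (15) and using Hölder's inequality shows that $\mathbf Ep_1^M$ is bounded. Then (15) gives $\mathbf E\,\mathrm{He}_t(p_1)\to0$ for $1\le t\le M$. So the first $M$ moments of $p_1$ converge to normal moments. By (14), this is what Step 1 required. $\square$

*Proof that (b) implies (a).* Let $\varphi:\{1,\dots,n\}\to\{-1,0,1\}$ have sum zero and at most one zero value. Let $f$ be the standardized multiple of $\sum_p\varphi(p)\varphi(\pi(p))$. The multiplier is of order $n^{-1/2}$. Put $\Sigma=n^{-1}\sum_{h\in N}\mathrm{fix}(h)\ge1$. Since $f$ is a matrix coefficient of the standard representation,
$$
\mathbf EW^2=\sum_{h\in N}\frac{\mathrm{fix}(h)-1}{n-1}=(1+o(1))\,\Sigma .
$$

Pair the values $+1$ and $-1$ of $\varphi$. Khintchine's inequality then gives $\|\sum_bw_b\varphi(x(b))\|_4^2\le C\sum_bw_b^2$ for any weights.

Now $W$ is a bilinear form in the vectors $\varphi\circ x$ and $\varphi\circ y^{-1}$. Its squared coefficients sum to $O(\Sigma)$. Using the last inequality twice gives $\|W\|_4\le C\|W\|_2$. The same argument with $N$ trivial gives $\|f\|_4\le C$, so (b) applies to $f$.

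Thus $W$ is asymptotically standard normal. By the Paley–Zygmund inequality, $\mathbf EW^2$ is bounded. Hence $\mathbf EW^4$ is bounded and $\mathbf EW^2\to1$. So $\Sigma\to1$, which is (a). $\square$

**Remarks.**

- By Burnside's lemma, (a) says that $N$ has $(1+o(1))n/c$ orbits. It holds for every free action, whatever the structure of the group.
- The theorem calibrates the variation distance used as a projection index in [9]. Let $(1+\tau f)/n!$ be a probability, with $\tau>0$ and $f$ as in (b). Under (a), its projection in most directions is at $\ell^1$ distance $(1+o(1))\,\tau\sqrt{2/(\pi c)}$ from uniform.
- No such statement holds for affine planes in $\mathbb Z_2^k$. A non-trivial character sums to zero on all but a fraction at most $1/c$ of the planes with $c$ points.
- Example 2.2 shows that the theorem does not extend to $c$ of order $n$. The intermediate range, $c=n^{1-o(1)}$ with $c=o(n)$, is not settled here. Only Step 4 uses more than $c=o(n)$.

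## 5. Projections with small blocks

For blocks of bounded size, the natural comparison is with a random sample of the same size. The first theorem needs no subgroup. Write $f^\flat(\pi)$ for the mean of $f$ over the parity class of $\pi$.

**Theorem 5.1.** *Suppose any two of $h_1,\dots,h_m\in S_n$ agree in at most $\theta n$ places. Then for all $f_1,\dots,f_m:S_n\to[-1,1]$,*
$$
\Big|\mathbf E\prod_if_i(xh_iy)-\mathbf E\prod_if_i^\flat(xh_iy)\Big|\le C(\theta^{1/2}+n^{-\gamma}),
$$
*where $C$ and $\gamma>0$ depend only on $m$.*

*Proof.* Assume that $m\ge2$ and $n$ is large. The functions can be replaced one at a time. So it suffices to bound the first expectation with $f_1-f_1^\flat$ in place of $f_1$. Translating $x$, take $h_1=1$.

All but $m^2\theta n$ letters $a$ have $h_1a,\dots,h_ma$ distinct. Join two such letters $a,a'$ if $h_ia=h_ja'$ for some $i\ne j$. Color this graph properly with $m^2$ colors. Let $E_1,\dots,E_R$ be the color classes of size at least $\sqrt n$, and let $E_0$ contain all other letters. Then $|E_0|\le m^2(\theta n+\sqrt n)$. For $r\ge1$, the sets $h_1E_r,\dots,h_mE_r$ are disjoint.

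Replace $y$ by $yy_0$, with $y$ uniform in $Y=\prod_{r=0}^R\mathrm{Sym}(E_r)$ and $y_0$ uniform in $S_n$. Put $\varphi(z)=(f_1-f_1^\flat)(zy_0)$ and $P_r=P_{\mathrm{Alt}(E_r)}$. Then
$$
\varphi=P_1\cdots P_R\varphi+\sum_{r=1}^R\varphi_r,\qquad\varphi_r=P_1\cdots P_{r-1}(1-P_r)\varphi .
$$
By (2), $\mathbf E_{y_0}\|P_1\cdots P_R\varphi\|_2^2\le C(|E_0|+R+1)/n$. So the first term contributes $O(\theta^{1/2}+n^{-1/4})$.

Fix $r$ and $y_0$. Note that $|\varphi_r|\le4$ and $P_r\varphi_r=0$. Take the largest $s$ with $q=6^{ms}\le n^{1/4}$. Sort the letters $a\in E_r$ according to the classes containing $h_2a,\dots,h_ma$. Cut each resulting part into sets of size $q$. This produces sets $\Omega_1,\dots,\Omega_K$ and leaves $O(q)$ letters over.

Each $h_i\Omega_j$ lies in a single class. So $Y$ contains
$$
Y'=\prod_{i,j}\mathrm{Sym}(h_i\Omega_j)\cong(S_q^K)^m,
$$
where $h_i$ is used to identify $\Omega_j$ with $h_i\Omega_j$. Replace $x$ by $xx'$ and $y$ by $y'y$, with $x'=(x_1,\dots,x_m)$ and $y'=(y_1,\dots,y_m)$ uniform in $Y'$.

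Given $x,y$, the first factor is a function $F$ of $(x_1y_1,\dots,x_my_m)$. The permutation $x'h_iy'$ depends on $(x_i,y_1)$ only through $x_iy_1$. So Theorem 3.1 bounds the contribution of $\varphi_r$ by $C(\mathbf ES_\varepsilon(F))^\gamma$.

Here $\mathbf ES_\varepsilon(F)=\mathbf E\,\varphi_r(xy)\varphi_r(xuy)$, where $u$ is uniform in $\prod_{j\in I}\mathrm{Alt}(\Omega_j)$ and $I$ omits each index with probability $\varepsilon$. Since $P_r\varphi_r=0$, Lemma 2.4 applies to the group $\mathrm{Sym}(E_r)$. It gives
$$
\mathbf ES_\varepsilon(F)\le C(\varepsilon+1/q+q/\sqrt n),
$$
which is at most a constant times a negative power of $n$. $\square$

**Remark.** The requirement $\theta\to0$ cannot be dropped. If $f(\pi)=\varphi(\pi(1))$ is standardized and $h,h'$ agree in $\theta n$ places, then $\mathbf Ef(xhy)f(xh'y)=(\theta n-1)/(n-1)$. Thus for two-sided translates, asymptotic independence in pairs implies joint asymptotic independence.

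The final result has no hypothesis on the data.

**Corollary 5.2.** *Let $N\le\mathrm{Alt}(n)$ have order $c$, and suppose each non-identity element fixes at most $\theta n$ letters. Let $f$ be any real function on $\mathrm{Alt}(n)$. For $y\in S_n$, let $G_y$ be the empirical distribution function of the sums of $f$ over the cosets of $y^{-1}Ny$ in $\mathrm{Alt}(n)$. Let $G_*$ be the distribution function of the sum of $c$ independently sampled values of $f$. Then*
$$
\mathbf E_y\sup_t|G_y(t)-G_*(t)|\le C(\theta+1/n)^\gamma,
$$
*where $C$ and $\gamma>0$ depend only on $c$.*

*Proof.* Sort $\mathrm{Alt}(n)$ by the value of $f$, and cut it into $J$ consecutive parts of nearly equal size. This cuts $\mathrm{Alt}(n)^c$ into $J^c$ boxes. Let $p$ be the uniform measure of a box. Let $p_y$ be the probability that $(\pi y^{-1}hy)_{h\in N}$ lies in it, for uniform $\pi\in\mathrm{Alt}(n)$.

Put $\eta=(\theta+1/n)^{\gamma}$ with $\gamma$ small. Theorem 5.1 gives $\mathbf Ep_y=p+O(\eta)$. Apply it also to the $2c$ permutations $h$ and $zh$, for $h\in N$, with $z$ uniform in $\mathrm{Alt}(n)$. On average $h$ and $zh'$ agree in one place. Hence $\mathbf Ep_y^2=p^2+O(\eta)$, and so $\mathbf E|p_y-p|=O(\eta^{1/2})$.

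The event that the sum is at most $t$ splits at most one box on each diagonal of the array of boxes. There are at most $cJ^{c-1}$ diagonals. So the expected supremum is $O(J^c\eta^{1/2}+1/J)$. Take $J$ of order $\eta^{-1/(2c+2)}$. $\square$
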